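# The Exact Regret of HEGA

Claude

*Autonomous unpublished manuscript*

## Drift, Noise, and a Phase Transition for Alignment Gated Optimizers

### Abstract

Graia's HEGA optimizer modifies AMSGrad with a gate built from gradient alignment and path curvature. Its main theorem asserts $O(\sqrt T)$ regret. We show that this assertion fails for every choice of hyperparameters, and we replace it with the exact rate. Consider smooth convex losses with gradient drift $\Delta$ per round and gradient noise $\sigma$. If the interpolation power satisfies $\lambda_p\ge 1/2$, the worst case regret of unmodified HEGA on a cube of dimension at least three is
$$\Theta\big(\min\{T,\ \sqrt T+\Delta T^{3/2}+\sigma^2T\}\big).$$
The drift exponent changes below $\lambda_p=1/2$, and we determine it there too. The upper bounds follow from a dynamic regret theorem for nonmonotone preconditioners with constant momentum. That theorem also covers AdamX with its raw alignment multiplier. Finally, an acceptance test gives HEGA $O(\sqrt T)$ regret on every compact convex domain, and $O(1+(\Delta+\sigma)\sqrt T)$ regret for smooth losses.

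**Keywords:** online convex optimization; adaptive preconditioning; gradient alignment; dynamic regret; lower bounds.

## 1 Introduction

Regret proofs for adaptive methods usually need effective step sizes that never increase. An alignment gate violates this condition by design, since it lengthens the step when successive gradients agree. Existing analyses either remove this behavior or charge for every increase of the step. Neither approach determines how much regret the gate actually causes.

We answer this question for HEGA [7]. Theorem 12 of that paper claims $O(\sqrt T)$ regret for convex losses with bounded stochastic gradients and bounded drift. Its proof uses a telescoping inequality, [7, Lemma 19], in which the ghost iterate is unrelated to the next true iterate. Take unit weights, identity metrics, ghost iterates at the comparator, and true iterates at another fixed point. The inequality then reads $T\le 2$. We show that the theorem itself is false, even for a single linear loss.

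The correct statement depends on the drift and the noise. With $\eta_t=\eta/\sqrt t$ and smooth convex losses on a cube, the worst case regret is as follows.

| Regime | Order of the regret |
|---|---|
| $\lambda_p\ge1/2$, all $\Delta$ and $\sigma$ | $\min\{T,\ \sqrt T+\Delta T^{3/2}+\sigma^2T\}$ |
| $\lambda_p<1/2$, $\Delta\ge1/T$, $\sigma^2\le\Delta\sqrt T$ | $T\min\{1,\Delta\sqrt T\}^{1/(2-2\lambda_p)}$ |

The first row contains the whole range $\lambda_p\in[1,4]$ recommended in [7]. There, $O(\sqrt T)$ regret holds exactly when $\Delta=O(1/T)$ and $\sigma=O(T^{-1/4})$. We prove the corresponding result for all schedules $\eta t^{-\nu}$ with $0\le\nu<1$.

The upper bound telescopes in the metric that the gate would produce at the comparator's gradient. The mismatch with the true metric is paid for by the curvature of the loss and the energy of the trajectory. The drift lower bound steers the iterate around a circle while a constrained coordinate modulates the gate.

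In summary, we obtain matching bounds for the original algorithm, a general theorem for nonmonotone preconditioners, and a guarded variant whose guarantee is stronger than the one claimed in [7].

## 2 Related Work

Projected gradient descent has $O(\sqrt T)$ regret [19]. Reddi, Kale, and Kumar [13] showed that Adam [10] can have linear regret and proposed AMSGrad. Alacaoglu et al. [1] extended the AMSGrad guarantee to constant momentum, and we use their momentum decomposition. Heilman and Mohanty [9] extended the Adam counterexamples to all decay parameters. Chen et al. [4] observed that Euclidean projection can defeat a diagonal preconditioner.

The closest work on alignment gates is AdamX, by Caldas, Belo, and Soares [3]. They prove $O(\sqrt T)$ regret after removing momentum and replacing the gated step by its running minimum. For the raw gate, still without momentum, they bound regret by the realized variation of the metric. That variation depends on the trajectory, and noise can make it of order $\sigma T^{3/2}$. For smooth losses, our bound keeps both momentum and the raw gate, depends only on problem parameters, and has noise term $\sigma^2T$.

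For Adam, Zaheer et al. [18] bound squared gradient norms by a multiple of $\sigma^2$. Convexity alone converts this into an optimality gap of order $\sigma$. Dereich et al. [6] quantify Adam's bias under strong convexity. Sahu et al. [15] allow drift, and bound tracking error under a strong monotonicity condition and stationarity otherwise. We bound regret and need no lower bound on curvature.

Several of our tools have precedents. Yan, Zhao, and Zhou [17] use the negative Bregman term to measure gradient variation at the comparator. We apply that idea to the preconditioner. Adversaries that drive the iterate around a loop appear in [2, 16]. Our guard combines optimistic gradient descent [5, 12] with a fallback test in the spirit of [8]. The rate it attains is already known for optimistic methods [14]. The main new results are Theorems 8 and 9.

## 3 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_A^2=x^\top Ax$, and $\mathrm{Proj}_{\mathcal X}$ for Euclidean projection. Sums over $t$ run from $1$ to $T$ unless indicated. Constants in $\lesssim$, $O$, and $\Theta$ may depend on the hyperparameters, the schedule, and $d,D,G,L$. They never depend on $T$, $\Delta$, or $\sigma$.

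### 3.1 Problem Setting and Assumptions

**Assumption 1 (Convex Domain).** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. The losses $f_t$ are fixed in advance. On $\mathcal X$ they are convex and differentiable, with $\|\nabla f_t\|\le G$.

**Assumption 2 (Stochastic Gradients).** Round $t$ reveals $g_t=\nabla f_t(x_{t-1})+\xi_t$, with $\|g_t\|\le G$. Given the past, $\xi_t$ has mean zero, and $\mathbb E\|\xi_t\|^2\le\sigma^2$.

**Assumption 3 (Smoothness).** Each $f_t$ is convex on $\mathbb R^d$ and has an $L$-Lipschitz gradient.

**Assumption 4 (Gradient Drift).** For $t\ge2$, $\Delta_t:=\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|\le\Delta$. We set $\Delta_1=0$.

Smoothness is not listed in [7, Theorem 12], although the curvature bound behind its proof assumes it. Our counterexamples satisfy all four assumptions. The regret is
$$R(T)=\sum_t f_t(x_{t-1})-\min_{u\in\mathcal X}\sum_t f_t(u).$$

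### 3.2 Algorithmic Quantities

The hyperparameters are $\beta_1,\beta_2,\gamma\in[0,1)$, $\alpha\ge1$, and $\lambda_p,\epsilon_c,\epsilon_q,\epsilon_p,\delta_0>0$. The moments are
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad \hat m_t=\frac{m_t}{1-\beta_1^t},\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t,$$
and the max buffer is $w_{t,i}=\max_{j\le t}\sqrt{v_{j,i}}$. The geometric signals are
$$c_t=\frac{\langle g_t,g_{t-1}\rangle}{\|g_t\|\|g_{t-1}\|+\epsilon_c},\qquad H_t=\frac{\langle g_t-g_{t-1},x_{t-1}-x_{t-2}\rangle}{\|x_{t-1}-x_{t-2}\|^2+\epsilon_q},$$
$$C_t=\gamma C_{t-1}+(1-\gamma)c_t,\qquad V_t=\gamma V_{t-1}+(1-\gamma)\max\{H_t,\delta_0\}.$$
Initially $m_0=v_0=0$, $C_0=0$, $V_0=\delta_0$, and $x_{-1}=x_0$. We put $g_j=0$ for $j\le0$.

Coordinate $i$ receives the gain $\Gamma_{t,i}=\Gamma(C_t,w_{t,i},V_t)$, where
$$\Gamma(C,w,V)=\alpha^C\left(\frac{1-|C|^{\lambda_p}}{w+\epsilon_p}+\frac{|C|^{\lambda_p}}{\sqrt V+\epsilon_p}\right)=\frac{\alpha^C}{w+\epsilon_p}\left(1-|C|^{\lambda_p}\frac{\sqrt V-w}{\sqrt V+\epsilon_p}\right).\tag{1}$$
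A constant gradient of norm $n$ has alignment $\phi(n):=n^2/(n^2+\epsilon_c)$.

## 4 The HEGA Optimizer and Its Variants

The update of [7] is
$$x_t=\mathrm{Proj}_{\mathcal X}\big(x_{t-1}-\eta_t\,\Gamma_t\odot\hat m_t\big).\tag{2}$$
We analyze it through the general step
$$x_t=\arg\min_{x\in\mathcal X}\Big\{\langle m_t,x\rangle+\frac1{2\eta_t}\|x-x_{t-1}\|_{A_t}^2\Big\}.\tag{3}$$
*Metric HEGA* is (3) with $A_t=(1-\beta_1^t)\,\mathrm{diag}(\Gamma_t)^{-1}$. On a box, both updates clip each coordinate, so they are identical. Every benchmark in [7] uses a box.

The next variant takes the step (2) whenever a running budget permits, and otherwise uses an optimistic gradient iterate. It needs $O(d)$ arithmetic and three Euclidean projections per round.

**Algorithm 1 (Guarded HEGA).**

*Inputs:* the HEGA parameters, $D$, $G$, and a budget $M\ge0$.

*Init:* $z_0=\tilde x_0=x_0$, $B_0=0$, $Y_0=2G$, $\tau_0=D/Y_0$.

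*For* $t=1,2,\dots$:

1. Observe $g_t$ at $x_{t-1}$, update the HEGA statistics, and let $p_t$ be the right side of (2).
2. Set $Y_t=(Y_{t-1}^2+\|g_t-g_{t-1}\|^2)^{1/2}$ and $\tau_t=D/Y_t$.
3. Set $z_t=\mathrm{Proj}_{\mathcal X}(z_{t-1}-\tau_{t-1}g_t)$ and $\tilde x_t=\mathrm{Proj}_{\mathcal X}(z_t-\tau_tg_t)$.
4. Compute $B'=B_{t-1}+\langle g_t,p_t-\tilde x_t\rangle+\|p_t-\tilde x_t\|^2/(2\tau_t)$.
5. If $B'\le MDY_t$, set $(x_t,B_t)=(p_t,B')$. Otherwise set $(x_t,B_t)=(\tilde x_t,B_{t-1})$.

## 5 Theoretical Results

We begin with the property of the gate that replaces monotonicity. We then state the regret bounds, the counterexamples, and the guarantee for the guard. The appendix contains the proofs.

### 5.1 Regularity of the Geometric Components

**Definition 5 (Regular metric).** Let $\theta\in(0,1]$. A rule for choosing symmetric matrices $A_t$ is *$\theta$-regular* if there are $K\ge1$ and $\rho\in(0,1)$ with the following property. On every run, $K^{-1}I\preceq A_t\preceq KI$. Moreover, there are matrices $0\preceq\bar A_t(h)\preceq KI$ and numbers $\varepsilon_t\ge0$ with $\sum_t\varepsilon_t\le K$ such that, for $\|h\|,\|h'\|\le G$,
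$$\|A_t-\bar A_t(h)\|\le KE_t(h)^\theta,\qquad E_t(h):=\rho^t+\sum_{k\ge0}\rho^k\|g_{t-k}-h\|,\tag{4}$$
$$\|\bar A_t(h)-\bar A_{t-1}(h')\|\le K\|h-h'\|^\theta+\varepsilon_t\qquad(t\ge2).\tag{5}$$
The maps $\bar A_t$ and the numbers $\varepsilon_t$ may depend on the run.

One should read $\bar A_t(h)$ as the metric that would result if all recent gradients equaled $h$.

**Proposition 6 (Regularity of the gate).** Metric HEGA is $\theta$-regular with $\theta=\min\{1,2\lambda_p\}$. With positive stabilizers, the metrics of Adam and of AdamX [3, Algorithm 1] are $1$-regular.

For comparators $u_1,\dots,u_T\in\mathcal X$, put $\pi_1=0$ and $\pi_t=\|u_t-u_{t-1}\|$. Define
$$S=\#\{t\le T:\eta_t>\bar\eta\}+\frac{1+\sum_t(\Delta_t+\pi_t)}{\eta_T}+\sum_t\|\xi_t\|^2,$$
where $\bar\eta>0$ depends only on $K,L,\beta_1$ and is fixed in Appendix B.

**Lemma 7 (Energy bound).** Under Assumptions 1–4, run (3) with nonincreasing steps and $K^{-1}I\preceq A_t\preceq KI$. Set
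$$J_t=\frac{\langle m_t,x_{t-1}-x_t\rangle}{\eta_t},\qquad r_t=\frac{\|x_t-x_{t-1}\|}{\eta_t}.$$
Then $r_t^2\le KJ_t$ and $\sum_tJ_t\lesssim S$ on every run.

### 5.2 Regret Bounds for Online Convex Optimization

**Theorem 8 (Dynamic regret without monotonicity).** Under Assumptions 1–4, run (3) with nonincreasing steps, any $\beta_1\in[0,1)$, and a $\theta$-regular metric. Put $q=1/(2-\theta)$. On every run and for every comparator sequence,
$$\sum_t\big(f_t(x_{t-1})-f_t(u_t)\big)+\sum_t\langle\xi_t,x_{t-1}-u_t\rangle\ \lesssim\ S+T^{1-q}S^q.$$
The implied constant depends on the schedule only through an upper bound on $\eta_1$.

For the main theorem, fix $d\ge3$, $G,L>0$, and any HEGA hyperparameters. Let $\mathcal R(T,\Delta,\sigma)$ be the supremum of $\mathbb ER(T)$ for the original update (2) on $[-1,1]^d$. The supremum is over starting points and instances satisfying Assumptions 1–4.

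**Theorem 9 (Exact regret of HEGA).** Let $\eta_t=\eta t^{-\nu}$ with $0\le\nu<1$. If $\nu>0$, let $\eta>0$ be arbitrary. If $\nu=0$, let $\eta$ be a sufficiently small constant. Put $q=1/(2-\min\{1,2\lambda_p\})$. Then
$$\mathcal R(T,\Delta,\sigma)\ \lesssim\ T\min\{1,\ T^{\nu-1}+\Delta T^\nu+\sigma^2\}^q,\tag{6}$$
$$\mathcal R(T,\Delta,\sigma)\ \gtrsim\ T^\nu+T\min\{1,\Delta T^\nu\}^q+T\min\{1,\sigma^2\}.\tag{7}$$
The upper bound also holds for metric HEGA on every compact convex domain, in every dimension. In particular:

1. If $\lambda_p\ge1/2$, then $\mathcal R=\Theta(\min\{T,\ T^\nu+\Delta T^{1+\nu}+\sigma^2T\})$.
2. If $\lambda_p<1/2$, $\Delta\ge1/T$, and $\sigma^2\le\Delta T^\nu$, then $\mathcal R=\Theta\big(T\min\{1,\Delta T^\nu\}^{1/(2-2\lambda_p)}\big)$.

Taking $\nu=\Delta=\sigma=0$ in part 1 gives bounded regret. The averaged iterate therefore converges at rate $O(1/T)$ on a fixed smooth convex objective, without strong convexity or a Polyak–Łojasiewicz condition.

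**Proposition 10 (Failure of the original bound).** Let $\eta_t=\eta/\sqrt t$. For every choice of hyperparameters, (2) has $\liminf_T\mathbb ER(T)/T>0$ on each of two instances. Both have a single linear loss, so $\Delta=0$.

1. The domain is $[-1,1]^2$, and the noise is bounded, symmetric, and i.i.d.
2. The domain is a segment in $\mathbb R^2$, and the gradients are exact.

Part 2 shows that (6) cannot be extended to general domains with Euclidean projection.

### 5.3 Regret Bound for the Guarded Method

**Theorem 11 (Guarded HEGA).** Under Assumptions 1 and 2, for all HEGA hyperparameters and schedules, Algorithm 1 satisfies
$$\mathbb ER(T)\le2(M+5)DG\sqrt{T+1}.$$
If Assumptions 3 and 4 also hold, then
$$\mathbb ER(T)\le(M+5)D\big(3G+(\Delta+2\sigma)\sqrt T\big)+\frac{4(M+5)^2L^2D^3}{G}.$$

## 6 Discussion and Future Work

The gate has two separate costs. Under noise, it correlates with the momentum and biases the step at second order. Under drift, it gives different weights to motion in opposite directions, and this imbalance accumulates around a loop. The threshold $\lambda_p=1/2$ arises because $|C_t|^{\lambda_p}$ behaves like $\|g_t\|^{2\lambda_p}$ near zero gradient.

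The results have limitations. For $\lambda_p<1/2$, the bounds need not match when noise dominates or $\Delta<1/T$. Theorem 9 is sharp in $T$, $\Delta$, and $\sigma$, but its constants depend on the stabilizers and are extreme at values such as $10^{-8}$. Theorem 11 has no such dependence, although its guard may reject many HEGA steps. We report no experiments.

Natural next questions are the sharp noise exponent for $\lambda_p<1/2$ and the dependence of the regret on the memory length $1/(1-\gamma)$.

## Appendix: Proofs of Theoretical Results

Symbols introduced within a proof are local to it. We repeatedly use summation by parts in the following form. If $\Phi_0,\dots,\Phi_T$ lie in an interval of length $\ell$ and $0=\omega_0\le\omega_1\le\dots\le\omega_T$, then
$$\Big|\sum_t\omega_t(\Phi_{t-1}-\Phi_t)\Big|=\Big|\sum_t(\omega_t-\omega_{t-1})(\Phi_{t-1}-\Phi_T)\Big|\le\ell\,\omega_T.\tag{8}$$

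### A. Proof of regularity

*Proof of Proposition 6.* We have $|C_t|\le1$, $0\le w_{t,i}\le G$, and
$$|H_t|\le\frac{\|g_t-g_{t-1}\|}{2\sqrt{\epsilon_q}}.$$
Thus $\delta_0\le V_t\le\delta_0+G/\sqrt{\epsilon_q}$. On these ranges, $\Gamma$ lies between positive constants, and $1/\Gamma$ is Lipschitz in the four variables $(C,|C|^{\lambda_p},w,V)$. Define
$$\bar A_t(h)=\mathrm{diag}\big(1/\Gamma(\phi(\|h\|),w_{t,i},\delta_0)\big)_{i\le d},\qquad \rho=\max\{\sqrt\gamma,\beta_1,1/2\}.$$

Fix $h$. Write $E=E_t(h)$, $\phi=\phi(\|h\|)$, and $e_j=\|g_j-h\|+\|g_{j-1}-h\|$. Both $\langle g_j,g_{j-1}\rangle$ and $\|g_j\|\|g_{j-1}\|$ are within $\|h\|e_j+e_j^2$ of $\|h\|^2$. Hence
$$|c_j-\phi|\le\frac2{\epsilon_c}\big(\|h\|e_j+e_j^2\big).$$
Averaging with weights $(1-\gamma)\gamma^k$ and using $\gamma\le\rho^2$ gives
$$|C_t-\phi|\lesssim\|h\|E+E^2.$$
Likewise $|H_j|\lesssim e_j$ gives $|V_t-\delta_0|\lesssim E$.

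If $E\le\|h\|$, then $\sqrt\phi\gtrsim\|h\|$ yields
$$\big|\sqrt{|C_t|}-\sqrt\phi\big|\le|C_t-\phi|/\sqrt\phi\lesssim E.$$
If $E>\|h\|$, the same difference is at most $|C_t-\phi|^{1/2}\lesssim E$. The map $x\mapsto x^{2\lambda_p}$ is $\theta$-Hölder on $[0,1]$, so $\big||C_t|^{\lambda_p}-\phi^{\lambda_p}\big|\lesssim E^\theta$. Since $\beta_1^t\le E\lesssim1$, this proves (4).

The map $h\mapsto\sqrt{\phi(\|h\|)}$ is Lipschitz. Therefore (5) holds with $\varepsilon_t$ a constant multiple of $\sum_i(w_{t,i}-w_{t-1,i})$. These nonnegative increments sum to at most $dG$.

For AdamX, $A_t=(1-\beta_1^t)e^{-\lambda c(g_t,g_{t-1})}N_t$. Here $c(g,g')=\langle g,g'\rangle/\max\{\|g\|\|g'\|,\delta\}$ is Lipschitz on bounded sets, and $N_t$ is diagonal, nondecreasing, and between positive multiples of $I$. Both conditions hold with $\bar A_t(h)=e^{-\lambda c(h,h)}N_t$.

For Adam, take $\bar A_t(h)=\mathrm{diag}(|h_i|+\epsilon)$ and $\rho\ge\max\{\beta_1,\sqrt{\beta_2}\}$. The triangle inequality in a weighted $\ell_2$ norm gives
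$$\Big|\sqrt{v_{t,i}/(1-\beta_2^t)}-|h_i|\Big|\le\Big(\sum_{k<t}\beta_2^k|g_{t-k,i}-h_i|^2\Big)^{1/2}\le E_t(h).\qquad\square$$

### B. Proof of the energy bound

*Proof of Lemma 7.* Optimality in (3) gives, for every $u\in\mathcal X$,
$$\langle m_t,x_t-u\rangle\le\eta_t^{-1}\langle A_t(x_{t-1}-x_t),x_t-u\rangle.\tag{9}$$
Taking $u=x_{t-1}$ shows $r_t^2\le KJ_t$. Since $J_t\le Gr_t$, we also have $r_t\le KG$.

Put $\nabla_t=\nabla f_t(x_{t-1})$, $\nabla_0=0$, and $e_t=m_t-\nabla_t$. Then
$$e_t=\beta_1e_{t-1}-\beta_1(\nabla_t-\nabla_{t-1})+(1-\beta_1)\xi_t.$$
For $t\ge2$ we have $\|\nabla_t-\nabla_{t-1}\|\le\Delta_t+L\eta_{t-1}r_{t-1}$, and $\Delta_t\le2G$. Young's convolution inequality gives
$$\sum_t\|e_t\|^2\le O(S)+\frac{2L^2}{(1-\beta_1)^2}\sum_t\eta_t^2r_t^2.\tag{10}$$
By smoothness,
$$J_t\le\frac{f_t(x_{t-1})-f_t(x_t)}{\eta_t}+\|e_t\|r_t+\frac L2\eta_tr_t^2.\tag{11}$$

Subtract constants so that $f_t(x_0)=0$, and set $f_0=f_1$. On $\mathcal X$ we then have $|f_t|\le GD$ and $|f_t-f_{t-1}|\le D\Delta_t$. By (8) with $\Phi_t=f_t(x_t)$, the first terms on the right of (11) sum to at most $(2GD+D\sum_t\Delta_t)/\eta_T$.

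Now use $\|e_t\|r_t\le J_t/2+K\|e_t\|^2/2$ and (10). For a constant $K_1=K_1(K,L,\beta_1)$,
$$\sum_tJ_t\le O(S)+K_1\sum_t(\eta_t+\eta_t^2)r_t^2.$$
Set $\bar\eta=\min\{1,1/(4KK_1)\}$. A round with $\eta_t\le\bar\eta$ contributes at most $J_t/2$ to the last term. Each other round contributes $O(1)$ and is counted in $S$. Rearranging proves the lemma. $\square$

### C. Proof of the upper bounds

*Proof of Theorem 8.* Let $h_t=\nabla f_t(u_t)$ and $d_t=\|\nabla f_t(x_{t-1})-h_t\|$. For $t\ge2$,
$$\|h_t-h_{t-1}\|\le\Delta_t+L\pi_t.$$
A convex $L$-smooth function on $\mathbb R^d$ satisfies $f(x)-f(u)\le\langle\nabla f(x),x-u\rangle-\|\nabla f(x)-\nabla f(u)\|^2/(2L)$ [11, Theorem 2.1.5]. The left side of the theorem is therefore at most
$$\sum_t\langle g_t,x_{t-1}-u_t\rangle-\frac1{2L}\sum_td_t^2.\tag{12}$$

*Step 1: momentum.* Substitute $g_t=m_t+\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$. The first sum in (12) becomes
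$$\sum_t\langle m_t,x_t-u_t\rangle+\frac{\sum_t\eta_tJ_t}{1-\beta_1}+\frac{\beta_1}{1-\beta_1}\Big(\langle m_T,x_T-u_T\rangle+\sum_{t<T}\langle m_t,u_{t+1}-u_t\rangle\Big).$$
By Lemma 7, everything after the first sum is $O(S)$.

*Step 2: a reference metric.* Put $\tau=\sqrt{S/T}$ and $\tilde h_1=h_1$. For $t\ge2$, keep $\tilde h_t=\tilde h_{t-1}$ if $\|h_t-\tilde h_{t-1}\|\le\tau$, and otherwise set $\tilde h_t=h_t$. Then $\|\tilde h_t-h_t\|\le\tau$. Every jump of $\tilde h$ exceeds $\tau$, and the total variation of $\tilde h$ is at most that of $h$. For $A_t^*=\bar A_t(\tilde h_t)$, condition (5) gives
$$\sum_{t\ge2}\|A_t^*-A_{t-1}^*\|\lesssim1+\tau^{\theta-1}\sum_t(\Delta_t+\pi_t).\tag{13}$$

Write $A_t=A_t^*+(A_t-A_t^*)$ in (9). The three point identity yields
$$\langle m_t,x_t-u_t\rangle\le\frac{\|x_{t-1}-u_t\|_{A_t^*}^2-\|x_t-u_t\|_{A_t^*}^2}{2\eta_t}+D\|A_t-A_t^*\|r_t.\tag{14}$$
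Let $\Phi_t=\|x_t-u_t\|_{A_t^*}^2$ and $\Phi_0=\|x_0-u_1\|_{A_1^*}^2$. These lie in $[0,KD^2]$, and for $t\ge2$,
$$\|x_{t-1}-u_t\|_{A_t^*}^2\le\Phi_{t-1}+2KD\pi_t+D^2\|A_t^*-A_{t-1}^*\|.$$
By (8) and (13), the fractions in (14) sum to at most $O(S+\tau^{\theta-1}S)$.

*Step 3: the mismatch.* Set $h_j=0$ for $j\le0$. The triangle inequality gives
$$E_t(h_t)\le\rho^t+\frac1{1-\rho}\sum_{k<t}\rho^k\big(\|g_{t-k}-h_{t-k}\|+\|h_{t-k}-h_{t-k-1}\|\big).$$
Since $\|g_t-h_t\|\le d_t+\|\xi_t\|$, the convolution inequality shows
$$\sum_tE_t(h_t)^2\lesssim S+\sum_td_t^2.$$
Condition (4) gives $\|A_t-A_t^*\|\lesssim E_t(h_t)^\theta+\tau^\theta$. For any $\varepsilon>0$, Young's inequality with exponents $2/\theta$ and $2q$ gives $E^\theta r\le\varepsilon E^2+O_\varepsilon(r^{2q})$. A small constant $\varepsilon$ therefore yields
$$D\sum_t\|A_t-A_t^*\|r_t\le\frac1{2L}\sum_td_t^2+O\Big(S+\sum_tr_t^{2q}+\tau^\theta\sum_tr_t\Big).$$
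The first term cancels the negative term in (12).

By Lemma 7 and Hölder's inequality, $\sum_tr_t^{2q}\lesssim T^{1-q}S^q$ and $\sum_tr_t\lesssim\sqrt{TS}$. Finally, $q\le(1+\theta)/2\le1$, so
$$\tau^{\theta-1}S=\tau^\theta\sqrt{TS}=T(S/T)^{(1+\theta)/2}\le S+T^{1-q}S^q.$$
Adding the three steps proves the theorem. $\square$

*Proof of (6).* Take every $u_t$ equal to a minimizer of $\sum_tf_t$. This point is deterministic, so the noise term in Theorem 8 has mean zero. Only $O(1)$ steps exceed $\bar\eta$, and hence
$$\mathbb ES\lesssim T^\nu+\Delta T^{1+\nu}+\sigma^2T.$$
Proposition 6, Jensen's inequality, and the trivial bound $R(T)\le GDT$ give (6). $\square$

### D. A lower bound from noise

In Appendices D and E, the domain is the cube. Unused coordinates receive zero gradient and do not move. If $\nu=0$, we take $\eta\le1$, and the implied constants in these two appendices do not depend on $\eta$. Thus $\eta_T$ can be made small by taking $T$ large if $\nu>0$, or $\eta$ small if $\nu=0$. We use $\sum_t\eta_t\lesssim T\eta_T$ and put $\rho=\max\{\beta_1,\gamma,\gamma^{\lambda_p},1/2\}$.

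The formula (1) for $\Gamma(C,0,\delta_0)$ is analytic on $C\in(0,\infty)$ and changes sign there. It is therefore constant on no interval. Fix $b_*\in(0,G/2)$ with
$$\kappa:=\frac{d}{db}\log\Gamma(\phi(b),0,\delta_0)\Big|_{b=b_*}\ne0.$$
Suppose that $a$ is small and
$$C_t=\phi(b_*)+\phi'(b_*)U+O(a^2+\rho^t),\qquad U,\,w_{t,i}=O(a),\qquad V_t=\delta_0+O(a^2).$$
Taylor's theorem and boundedness of $\Gamma$ then give
$$\Gamma_{t,i}=\Gamma(\phi(b_*),w_{t,i},\delta_0)\big(1+\kappa U+O(a^2+\rho^t)\big).\tag{15}$$
The first factor is nonincreasing in $t$ and lies between positive constants.

**Claim D.** *If $\eta_T$ is sufficiently small, there is an instance with $\Delta=0$ and*
$$T\min\{1,\sigma^2\}\lesssim\mathbb ER(T)+1/\eta_T.$$
*The instance does not depend on $T$.*

*Proof.* Assume $\sigma>0$, and let $a=a_0\min\{1,\sigma\}$ for a small constant $a_0$. Let $(\zeta_t)_{t\in\mathbb Z}$ be independent and uniform on $\{-a,a\}$. Define
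$$Z_t=(1-\beta_1)\sum_{k\ge0}\beta_1^k\zeta_{t-k},\qquad U_t=\frac{1-\gamma}2\sum_{k\ge0}\gamma^k(\zeta_{t-k}+\zeta_{t-k-1}).$$
All coefficients are nonnegative, and both sums give $\zeta_t$ positive weight. Thus $\mu:=-\frac\kappa2\mathbb E[Z_tU_t]$ is a nonzero constant times $a^2$. Let $\varsigma=\mathrm{sign}\,\mu$.

Use the loss $f(x)=\mu x_1+b_*x_2$, the start $(0,-1)$, and the gradients
$$g_t=(\mu+\zeta_t,\ b_*+\zeta_t),\qquad t\ge1.$$
All assumptions hold for small $a_0$. The second coordinate remains at $-1$. Writing $y_t$ for the first coordinate, we have
$$R(T)=|\mu|\sum_t(1+\varsigma y_{t-1}).\tag{16}$$

For $t\ge2$, we have $c_t=\phi(b_*)+\frac12\phi'(b_*)(\zeta_t+\zeta_{t-1})+O(a^2)$. Gradient differences and steps are $O(a)$, so $H_t=O(a^2)$. Hence (15) holds for $i=1$ with $U=U_t$. Call its first factor $B_t$. Since $\hat m_{t,1}=\mu+Z_t+O(a\rho^t)$,
$$y_t=\mathrm{Proj}_{[-1,1]}\Big(y_{t-1}-\eta_tB_t\big(Q_t+O(a^3+a\rho^t)\big)\Big),\qquad Q_t:=\mu+Z_t+\kappa Z_tU_t.$$
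Here $\mathbb EQ_t=-\mu$, so the gate has reversed the mean direction.

Expand $(y_t-\varsigma)^2$ and use nonexpansiveness. The steps $\eta_tB_t$ are nonincreasing on every run, so (8) gives
$$\sum_tQ_t(y_{t-1}-\varsigma)\lesssim1/\eta_T+a^2T(\eta_T+a).\tag{17}$$

For $j<t$, changing all $\zeta_i$ with $i\le j$ changes $Q_t$ by $O(a\rho^{t-j})$. The increment $y_j-y_{j-1}$ depends only on those variables and is $O(a\eta_j)$. Therefore
$$\sum_t|\mathrm{Cov}(Q_t,y_{t-1})|\lesssim a^2\sum_t\sum_{1\le j<t}\rho^{t-j}\eta_j\lesssim a^2T\eta_T.$$
Taking expectations in (17) gives
$$|\mu|\sum_t\mathbb E(1-\varsigma y_{t-1})\lesssim1/\eta_T+a^2T(\eta_T+a).$$
For small $a_0$ and $\eta_T$, (16) now yields $\mathbb ER(T)\ge|\mu|T-O(1/\eta_T)$. $\square$

### E. A lower bound from drift

**Claim E.** *If $\eta_T$ is sufficiently small, then*
$$T\min\{1,\Delta/\eta_T\}^q\lesssim\mathcal R(T,\Delta,0)+1/\eta_T.$$

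*Proof.* Let $\theta=\min\{1,2\lambda_p\}$. For small constants $\varepsilon$ and $a_0$, chosen in that order, set
$$a=a_0\min\{1,\sqrt{\Delta/\eta_T}\},\qquad s=(\varepsilon a)^q,\qquad\chi=s^\theta.$$
Then $s^2=\varepsilon a\chi\le a$, $\chi\ge\varepsilon a$, and $a\chi=\varepsilon^{\theta q}a^{2q}$.

We may assume that $a\eta_TT$ exceeds any fixed constant, since otherwise $Ta^{2q}\le Ta\lesssim1/\eta_T$. Below, $o(1)$ denotes a quantity that tends to zero uniformly in $t\le T$ as $a+\eta_T+1/(a\eta_TT)\to0$, with $\varepsilon$ fixed.

*Step 1: the losses.* Write $y=(x_1,x_2)$ and $z=x_3+1\in[0,2]$. Start from $y_0=(1/2,0)$ and $z_0=0$. Put
$$a_t=\frac{at}T,\qquad\Lambda=\frac{\min\{L,G\}}8,\qquad W(y)=(-y_2,y_1)+\Big(\frac14-\|y\|^2\Big)y.$$
Take $b=b_*$ if $\theta=1$, and $b=2s$ if $\theta<1$. Define
$$f_t(y,z)=\langle\ell_t,y\rangle+bz+\frac\Lambda2\Big(z+\frac{sy_1}\Lambda\Big)^2,\qquad\ell_t=-a_tW(y_{t-1})-\frac{s^2}\Lambda(y_{t-1,1},0).$$
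With exact gradients the algorithm is deterministic, so this sequence can be fixed in advance. For small $a_0$, the losses are convex and $L$-smooth, with gradients bounded by $G$ on the cube.

As long as $z_{t-1}=0$, the observed gradient is
$$g_t=\big(-a_tW(y_{t-1}),\ n_t\big),\qquad n_t=b+sy_{t-1,1}>0.$$
By induction, $z_t=0$ throughout. Since $t\eta_t$ is increasing,
$$\|y_t-y_{t-1}\|\lesssim\eta_ta_t\le a\eta_T.$$
Consequently $\|\ell_t-\ell_{t-1}\|\lesssim a/T+a^2\eta_T\lesssim a^2\eta_T$. The drift is thus at most $\Delta$ for small $a_0$.

Let a superscript $y$ denote the first two coordinates. For $k<t$, we have $\|g^y_{t-k}-g^y_t\|\lesssim k\,a_t(1/t+a\eta_T)$. Averaging gives
$$\|\hat m_t^y-g_t^y\|\lesssim a_t(1/t+a\eta_T)\lesssim a^2\eta_T.\tag{18}$$

*Step 2: the response of the gate.* In both cases $bs=O(a)$, so $|n_t^2-n_{t-1}^2|=O(a^2)$. For $t\ge2$, both $\langle g_t,g_{t-1}\rangle$ and $\|g_t\|\|g_{t-1}\|$ therefore equal $n_t^2+O(a^2)$. Also $H_t=O(a^2)$. It follows that
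$$C_t=\phi(n_t)+O(a^2+\gamma^{t-1}),\qquad V_t=\delta_0+O(a^2),\qquad w_{t,1},w_{t,2}=O(a).$$
Let $B_{t,i}=\Gamma(\phi(b),w_{t,i},\delta_0)$, which is nonincreasing in $t$. For $i=1,2$ we claim that
$$\Gamma_{t,i}=B_{t,i}\big(1+\psi(y_{t-1,1})+o(\chi)+O(\rho^t)\big)\tag{19}$$
for the following function $\psi$.

If $\theta=1$, then $\chi=s=\varepsilon a$, and (15) gives (19) with $\psi(v)=\kappa\chi v$.

If $\theta<1$, then $a=o(s)$, and
$$|C_t|^{\lambda_p}=\epsilon_c^{-\lambda_p}\chi\big((2+y_{t-1,1})^\theta+o(1)\big)+O(\rho^t).$$
Moreover $\alpha^{C_t}=1+O(s^2+\rho^t)$ and $s^2=o(\chi)$. The second form of (1) gives (19) with
$$\psi(v)=-\frac{\sqrt{\delta_0}}{\sqrt{\delta_0}+\epsilon_p}\,\epsilon_c^{-\lambda_p}\,\chi\big((2+v)^\theta-2^\theta\big).$$

In either case, there are a sign $\varsigma$ and a constant $k_0>0$, independent of $\varepsilon$, such that
$$|\psi(v)|\lesssim\chi,\qquad\varsigma v\,\psi(v)\ge k_0\chi v^2\qquad(|v|\le1).\tag{20}$$

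*Step 3: the trajectory.* Let $\tau_t=\eta_ta_t\Gamma(\phi(b),0,\delta_0)=o(1)$. While $y$ is not clipped, (18) and (19) give
$$y_t=y_{t-1}+\tau_t\big(W(y_{t-1})+o(1)+O(1/t)\big).\tag{21}$$
The radial error $e_t=\|y_t\|^2-1/4$ therefore obeys
$$e_t=(1-2\tau_t\|y_{t-1}\|^2)e_{t-1}+\tau_t\big(o(1)+O(1/t)\big).$$
The first $\lceil(a\eta_T)^{-1/2}\rceil$ rounds move $y$ by $o(1)$ in total. Afterwards $1/t=o(1)$, and while $\|y_{t-1}\|^2\ge1/8$,
$$|e_t|\le(1-\tau_t/4)|e_{t-1}|+\tau_t\,o(1).$$
Induction gives $e_t=o(1)$ for all $t$. In particular, $y$ is never clipped.

By (21), the product $y_{t,1}y_{t,2}$ has increments
$$\tau_t\big(y_{t-1,1}^2-y_{t-1,2}^2+o(1)+O(1/t)\big).$$
Divide by $\eta_t$ and apply (8). Since $1/\eta_T=o(aT)$, we get $\sum_ta_t(y_{t-1,1}^2-y_{t-1,2}^2)=o(aT)$. Together with $e_t=o(1)$, this shows
$$\sum_ta_ty_{t-1,1}^2=\Big(\frac1{16}+o(1)\Big)aT.\tag{22}$$

*Step 4: the regret.* Compare with the point $z=0$, $y=u:=(0,-\varsigma)$. Let $\bar y_t=(y_{t-1}+y_t)/2$ and $I_t=\langle\hat m_t^y,\bar y_t-u\rangle$. The regret of round $t$ against this point is
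$$\langle g_t^y,y_{t-1}-u\rangle-\frac{s^2}{2\Lambda}y_{t-1,1}^2\ \ge\ I_t-\frac{\varepsilon a\chi}{2\Lambda}-o(a\chi).\tag{23}$$
Here we used (18) and $a^2\eta_T=o(a\chi)$.

Since there is no clipping, (8) gives, for $i=1,2$,
$$\sum_t\frac{\Gamma_{t,i}}{B_{t,i}}\hat m_{t,i}(\bar y_{t,i}-u_i)=\sum_t\frac{(y_{t-1,i}-u_i)^2-(y_{t,i}-u_i)^2}{2\eta_tB_{t,i}}=O(1/\eta_T).$$
Substituting (19) and adding the two coordinates yields
$$\sum_tI_t=-\sum_t\psi(y_{t-1,1})I_t+o(a\chi T)+O(1/\eta_T).$$
By (18) and $e_t=o(1)$,
$$I_t=-a_t\big(\varsigma y_{t-1,1}+o(1)+O(1/t)\big).$$
Insert this on the right side of the preceding identity. Then (20), (22), and (23) give
$$R(T)\ge\Big(\frac{k_0}{16}-\frac\varepsilon{2\Lambda}-o(1)\Big)a\chi T-O(1/\eta_T).$$
Choose $\varepsilon\le\min\{1,k_0\Lambda/16\}$. Since $a\chi=\varepsilon^{\theta q}a^{2q}$, the claim follows. $\square$

### F. Proofs of the exact rate and the counterexamples

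*Proof of Theorem 9.* It remains to prove (7). Start at the origin and use exact gradients of $f(x)=\mu x_1$, where
$$\mu=\min\Big\{G,\ \frac1{2K\sum_t\eta_t}\Big\}.$$
The total movement is at most $1/2$, so $\mathcal R\ge\mu T/2\gtrsim T^\nu$. This absorbs the terms $1/\eta_T$ in Claims D and E, and proves (7) whenever $\eta_T$ is small enough. The finitely many remaining horizons are covered by $\mathcal R\gtrsim T^\nu$. Parts 1 and 2 follow by comparing (6) and (7). $\square$

*Proof of Proposition 10.* Part 1 is Claim D.

For part 2, use a constant gradient $g=(g_1,g_2)$ with $0<g_1<g_2$ and $\|g\|\le G$. Then $\hat m_t=g$, $V_t=\delta_0$, $w_{t,i}\to g_i$, and $C_t\to\phi(\|g\|)<1$. The direction in (2) converges to the vector $p$ with
$$p_i=\Gamma(\phi(\|g\|),g_i,\delta_0)\,g_i.$$
The gain is strictly decreasing in $w$, so $p$ is not parallel to $g$. Choose a unit vector $v$ with $\langle v,g\rangle>0>\langle v,p\rangle$, and let $\mathcal X$ be the segment from $-v$ to $v$. Since $\sum_t\eta_t$ diverges, the iterate reaches $v$ and eventually stays there. The minimizer is $-v$, so $R(T)/T\to2\langle v,g\rangle>0$. $\square$

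### G. Proof for the guarded method

*Proof of Theorem 11.* Put $y_t=g_t-g_{t-1}$ and
$$b_t=\langle g_t,x_t-\tilde x_t\rangle+\frac{\|x_t-\tilde x_t\|^2}{2\tau_t}.$$
A rejected round has $b_t=0$, and $Y_t$ is nondecreasing. Hence $\sum_{j\le t}b_j=B_t\le MDY_t$.

Apply the three point inequality to the projection defining $z_t$, with test point $u$, and to the projection defining $\tilde x_{t-1}$, with test point $z_t$. Adding gives
$$\langle g_t,\tilde x_{t-1}-u\rangle\le\langle y_t,\tilde x_{t-1}-z_t\rangle+\frac{\|z_{t-1}-u\|^2-\|z_t-u\|^2-\|z_{t-1}-\tilde x_{t-1}\|^2-\|\tilde x_{t-1}-z_t\|^2}{2\tau_{t-1}}.$$
By the definition of $b_{t-1}$,
$$\langle g_t,x_{t-1}-\tilde x_{t-1}\rangle=b_{t-1}+\langle y_t,x_{t-1}-\tilde x_{t-1}\rangle-\frac{\|x_{t-1}-\tilde x_{t-1}\|^2}{2\tau_{t-1}}.$$
Define
$$Q_t=\|z_{t-1}-\tilde x_{t-1}\|^2+\|\tilde x_{t-1}-z_t\|^2+\|x_{t-1}-\tilde x_{t-1}\|^2,\qquad Q=\sum_tQ_t.$$
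Adding the two relations and using Young's inequality twice yields
$$\langle g_t,x_{t-1}-u\rangle\le\frac{\|z_{t-1}-u\|^2-\|z_t-u\|^2}{2\tau_{t-1}}+b_{t-1}+2\tau_{t-1}\|y_t\|^2-\frac{Q_t}{4\tau_{t-1}}.$$

Because $\|y_t\|\le2G$, we have $Y_{t-1}^2\ge\sum_{j\le t}\|y_j\|^2$. Thus $\sum_t\tau_{t-1}\|y_t\|^2\le2DY_T$. Using (8) and $1/\tau_t\ge2G/D$, we obtain
$$\sum_t\langle g_t,x_{t-1}-u\rangle\le(M+5)DY_T-\frac{GQ}{2D}.\tag{24}$$
The first bound follows from $Y_T\le2G\sqrt{T+1}$, convexity, and unbiasedness.

For the second bound, let $t\ge2$. The chain $x_{t-1},\tilde x_{t-1},z_{t-1},\tilde x_{t-2},x_{t-2}$ shows that
$$\|x_{t-1}-x_{t-2}\|^2\le4(Q_t+Q_{t-1}).$$
Also $\|y_t\|\le\|\xi_t\|+\|\xi_{t-1}\|+\Delta+L\|x_{t-1}-x_{t-2}\|$. Minkowski's inequality gives
$$Y_T\le3G+2\Big(\sum_t\|\xi_t\|^2\Big)^{1/2}+\Delta\sqrt T+L\sqrt{8Q}.$$
Substitute this into (24) and use
$$(M+5)DL\sqrt{8Q}-\frac{GQ}{2D}\le\frac{4(M+5)^2L^2D^3}G.$$
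Taking expectations completes the proof. $\square$
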